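# A Short Proof of the Boundedness Criterion for KKT Multipliers in Fractional Programming over a Locally Closed Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Ansari Ardali states that, at a local solution of a nonsmooth fractional program, a Mangasarian-Fromovitz type condition holds exactly when the Karush-Kuhn-Tucker (KKT) multipliers form a nonempty bounded set. The objective and inequality data are locally Lipschitz with bounded semi-regular convexificators, the equality constraints are continuously differentiable, and the Clarke tangent cone of the constraint set has nonempty interior. We give a short proof that uses only minimization on a compact set and separation of convex sets. When equality constraints are present, we take the constraint set to be closed near the solution. The original proof uses this hypothesis without stating it, and we show that the theorem is false if it is dropped.

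***Keywords**: Fractional programming, KKT multiplier, Mangasarian-Fromovitz condition, Convexificator, Penalty function.*

## 1. Introduction

Gauvin [7] proved that the KKT multipliers at a local solution of a smooth program form a nonempty bounded set if and only if the Mangasarian-Fromovitz constraint qualification holds. Nguyen, Strodiot and Mifflin [13] obtained such a criterion for locally Lipschitz objective and inequality functions with smooth equality constraints. Problems in Banach spaces were studied by Zowe and Kurcyusz [18] and by Jourani [11].

Convexificators [10] bound the Dini derivatives of a function at a single point, and can be smaller than the Clarke subdifferential. Golestani and Nobakhtian [8] used them to derive KKT conditions under inequality and set constraints. Ansari Ardali [1, Theorem 2.4] then extended Gauvin's criterion to fractional programs with equality, inequality and set constraints. A related criterion appears in [2], whose proof we have not examined. More recently, Bachir and Lyu [4] studied multiplier rules for Dini derivatives on open sets, removing the equality constraints by the implicit function theorem.

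The purpose of this note is to simplify the proof of [1, Theorem 2.4]. That proof has three parts.

- Existence of multipliers rests on a KKT lemma stated without proof, on formulas for the tangent and normal cones of a smooth level set, and on Rockafellar's intersection theorem [17].
- Boundedness comes from Gordan's theorem and an estimate for each sign pattern of the equality multipliers.
- The converse takes three separate arguments by contradiction.

Here all three parts are read from one convex cone. The only nonlinear step is a short penalty argument, which is given in full. We use no earlier multiplier rule, no calculus of tangent or normal cones, no implicit function or open mapping theorem, and no variational principle.

The underlying ideas have precedents. Separation in the space of objective and constraint values is a classical route to multipliers; see Pourciau [14]. Condition (4) below is a form of the regularity condition of Robinson [15], which Zowe and Kurcyusz [18] related to bounded multipliers. Lemma 3.2 is a known consequence of the inverse function theorem on closed sets of Aubin and Frankowska [3]. Our proof of it combines minimization of a residual, as in [3] and Ioffe [9], with a squared distance term, as in McShane [12]. After rescaling, the slope of that term tends to zero. A single correcting direction then suffices, and the uniform estimate of an inverse function theorem is not needed.

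The statement in [1] needs one correction. It allows an arbitrary constraint set, whereas the theorem it invokes from [17] concerns closed sets. Example 3.4 shows that multipliers may fail to exist for an arbitrary set. We prove their existence when the set is closed near the solution or there are no equality constraints, and we prove all the other assertions for arbitrary sets. By Remark 3.5, the proof also covers every set for which the tangent cone inclusion used in [1] is valid.

Section 2 collects the definitions and the separation facts. Section 3 contains the theorem, its proof and the example.

## 2. Preliminaries

For $A\subseteq\mathbb R^n$, we write $\operatorname{co}A$ for the convex hull, and put

$$\sigma_A(d):=\sup_{\xi\in A}\langle\xi,d\rangle,\qquad A^-:=\{d:\langle\xi,d\rangle\le0\ \ \forall\xi\in A\}.$$

If $A$ is nonempty and compact, then $\operatorname{co}A$ is compact and $\sigma_{\operatorname{co}A}=\sigma_A$ is finite and sublinear.

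Let $x\in S\subseteq\mathbb R^n$. We call $S$ *closed near* $x$ if its intersection with some closed ball of positive radius about $x$ is closed. The Clarke tangent cone $T^C(S,x)$ consists of the vectors $d$ with the following property: whenever $x_\ell\to x$ in $S$ and $t_\ell\downarrow0$, there are $d_\ell\to d$ with $x_\ell+t_\ell d_\ell\in S$. It is a closed convex cone for every $S$ [5, Section 2.4]. The Clarke normal cone is $N^C(S,x):=T^C(S,x)^-$.

The upper and lower Dini derivatives of $f$ are

$$f^+(x;d):=\limsup_{t\downarrow0}\frac{f(x+td)-f(x)}t,\qquad f^-(x;d):=\liminf_{t\downarrow0}\frac{f(x+td)-f(x)}t.$$

As in [1, 6]:

- a closed set $\partial^*f(x)$ is an *upper semi-regular convexificator* of $f$ at $x$ if $f^+(x;d)\le\sup_{\xi\in\partial^*f(x)}\langle\xi,d\rangle$ for all $d$;
- a closed set $\partial_*f(x)$ is a *lower semi-regular convexificator* of $f$ at $x$ if $f^-(x;d)\ge\inf_{\xi\in\partial_*f(x)}\langle\xi,d\rangle$ for all $d$.

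If $f$ is Lipschitz near $x$, its Dini derivatives are finite, so such sets are nonempty.

We use separation in two standard forms.

**Lemma 2.1.**

(a) If $C$ is a convex cone in $\mathbb R^r$, not necessarily closed, and $C\ne\mathbb R^r$, then some $y\neq0$ satisfies $\langle y,z\rangle\ge0$ for all $z\in C$.

(b) Let $A\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $T\subseteq\mathbb R^n$ be a closed convex cone. Then $0\in A+T^-$ if and only if $\sigma_A\ge0$ on $T$.

**Proof.** Part (a) is [16, Corollary 11.7.3]. For (b), if $\xi\in A$ and $-\xi\in T^-$, then $\sigma_A(d)\ge\langle\xi,d\rangle\ge0$ on $T$. If instead $0$ lies outside the closed convex set $A+T^-$, strict separation gives $d$ with $\sigma_A(d)+\langle\eta,d\rangle<0$ for all $\eta\in T^-$. Hence $\sigma_A(d)<0$ and $d\in T^{--}=T$. ∎

## 3. Main Results

The problem is

$$(\mathrm P)\qquad\min\ \frac{f(x)}{g(x)}\quad\text{s.t.}\quad k_i(x)\le0\ \ (i\in I:=\{1,\dots,m\}),\quad h(x)=0,\quad x\in S,$$

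where $f\ge0$, $g>0$, $S\subseteq\mathbb R^n$, and $h=(h_1,\dots,h_q)$ is continuously differentiable. We allow $m=0$ and $q=0$. For a feasible point $\bar x$, let $I(\bar x)$ be the set of active indices, and put

$$\varphi:=f(\bar x)/g(\bar x),\qquad T:=T^C(S,\bar x),\qquad B:=h'(\bar x).$$

Thus $B$ is the matrix with rows $\nabla h_j(\bar x)$. For given convexificators, the KKT multiplier set $\Lambda(\bar x)$ consists of the pairs $(\mu,\lambda)\in\mathbb R^m_+\times\mathbb R^q$ with $\mu_ik_i(\bar x)=0$ for all $i\in I$ and

$$0\in\operatorname{co}\partial^*f(\bar x)-\varphi\operatorname{co}\partial_*g(\bar x)+\sum_{i\in I}\mu_i\operatorname{co}\partial^*k_i(\bar x)+B^{\mathsf T}\lambda+N^C(S,\bar x).$$

**Definition 3.1** ([1]). Condition (CQ2) holds at $\bar x$ if the gradients $\nabla h_j(\bar x)$ are linearly independent, and there are $d_0\in\operatorname{int}T$ and numbers $b_i>0$ such that $Bd_0=0$ and

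$$\langle\xi,d_0\rangle\le-b_i\qquad\forall\xi\in\operatorname{co}\partial^*k_i(\bar x),\ \ \forall i\in I(\bar x).$$

The next lemma turns a solution of the linearized equations into exact solutions in $S$.

**Lemma 3.2.** Let $\bar x$ be feasible, and suppose that $S$ is closed near $\bar x$ or that $q=0$. Assume that $B(T)=\mathbb R^q$. If $d\in T$, $Bd=0$ and $t_\ell\downarrow0$, then there are $w_\ell\to d$ such that

$$\bar x+t_\ell w_\ell\in S\quad\text{and}\quad h(\bar x+t_\ell w_\ell)=0\qquad\text{for all large }\ell.$$

**Proof.** For $q=0$, this follows from the definition of $T$. Otherwise, translate so that $\bar x=0$ and intersect $S$ with a small closed ball about $0$. This makes $S$ compact and does not change $T$. Let $w_\ell$ minimize

$$\Phi_\ell(w):=\frac{\|h(t_\ell w)\|}{t_\ell}+\|w-d\|^2$$

over the compact set $t_\ell^{-1}S$. Since $d\in T$, there are $d_\ell\in t_\ell^{-1}S$ with $d_\ell\to d$, and

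$$\Phi_\ell(w_\ell)\le\Phi_\ell(d_\ell)\to\|Bd\|=0.$$

Hence $w_\ell\to d$ and $s_\ell:=\|h(t_\ell w_\ell)\|/t_\ell\to0$.

Suppose that $s_\ell>0$ infinitely often. Pass to a subsequence on which $t_\ell s_\ell\downarrow0$ and the unit vectors $h(t_\ell w_\ell)/(t_\ell s_\ell)$ converge to some $u$. Choose $v\in T$ with $Bv=-u$. The definition of $T$, applied to the points $t_\ell w_\ell$ and the steps $t_\ell s_\ell$, gives $v_\ell\to v$ with $w_\ell':=w_\ell+s_\ell v_\ell\in t_\ell^{-1}S$. Since $h$ is continuously differentiable,

$$h(t_\ell w_\ell')=h(t_\ell w_\ell)+t_\ell s_\ell Bv_\ell+o(t_\ell s_\ell)=o(t_\ell s_\ell).$$

Therefore

$$\Phi_\ell(w'_\ell)-\Phi_\ell(w_\ell)=o(s_\ell)-s_\ell+2s_\ell\langle w_\ell-d,v_\ell\rangle+s_\ell^2\|v_\ell\|^2=-s_\ell+o(s_\ell).$$

This is eventually negative, contrary to the choice of $w_\ell$. So $s_\ell=0$ for all large $\ell$. ∎

**Theorem 3.3.** Let $\bar x$ be a local solution of (P), with $h$ continuously differentiable and $\operatorname{int}T\ne\emptyset$. Let $f$, $g$ and the $k_i$ be Lipschitz near $\bar x$. Let $\partial^*f(\bar x)$ and the $\partial^*k_i(\bar x)$ be bounded upper semi-regular convexificators, and let $\partial_*g(\bar x)$ be a bounded lower semi-regular convexificator. If $S$ is closed near $\bar x$, or if $q=0$, the following are equivalent:

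(i) (CQ2) holds at $\bar x$;

(ii) $\Lambda(\bar x)$ is nonempty and bounded.

For arbitrary $S$ and $q$, (ii) still implies (i), and (i) still implies that $\Lambda(\bar x)$ is bounded.

**Proof.** Inactive constraints hold near $\bar x$ by continuity and have zero multipliers. We delete them and assume that $I(\bar x)=I$. Put

$$k_0:=f-\varphi g,\qquad A_0:=\operatorname{co}\partial^*f(\bar x)-\varphi\operatorname{co}\partial_*g(\bar x),\qquad A_i:=\operatorname{co}\partial^*k_i(\bar x)\ \ (i\in I).$$

These sets are nonempty, compact and convex. Let $p_i:=\sigma_{A_i}$. Since $\varphi\ge0$, we have $k_0^+(\bar x;d)\le f^+(\bar x;d)-\varphi g^-(\bar x;d)\le p_0(d)$. Thus

$$k_i(\bar x)=0\quad\text{and}\quad k_i^+(\bar x;\cdot)\le p_i\qquad(0\le i\le m).\tag1$$

In this notation, (CQ2) says that $B$ is onto and that some $d_0\in\operatorname{int}T$ satisfies $Bd_0=0$ and $p_i(d_0)<0$ for all $i\in I$.

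The $p_i$ are sublinear, so

$$K:=\{(a_0,a_1,\dots,a_m,Bd):\ d\in T,\ \ a_i\ge p_i(d)\ \text{ for }0\le i\le m\}\tag2$$

is a convex cone in $\mathbb R\times\mathbb R^{m+q}$. Its projection $D$ on $\mathbb R^{m+q}$ is also a convex cone. For $y=(\mu,\lambda)\in\mathbb R^{m+q}$, we have

$$y\in\Lambda(\bar x)\iff a_0+\langle y,z\rangle\ge0\quad\forall(a_0,z)\in K.\tag3$$

Indeed, each $a_i$ can be increased freely, so the right side holds exactly when $\mu\ge0$ and

$$p_0(d)+\sum_{i\in I}\mu_ip_i(d)+\langle\lambda,Bd\rangle\ge0\qquad\forall d\in T.$$

For $\mu\ge0$, this expression is the support function of $A_0+\sum_{i\in I}\mu_iA_i+B^{\mathsf T}\lambda$. Lemma 2.1(b) now gives (3).

**(i) ⇒ (ii).** Given $(a_1,\dots,a_m,c)\in\mathbb R^m\times\mathbb R^q$, choose $v$ with $Bv=c$. For large $\tau$, the vector $d:=v+\tau d_0$ lies in $T$ and satisfies $Bd=c$ and $p_i(d)\le p_i(v)+\tau p_i(d_0)\le a_i$ for all $i\in I$. Hence

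$$D=\mathbb R^{m+q}.\tag4$$

We may therefore take $z$ in (3) to be each coordinate vector and its negative. This bounds every coordinate of $y$ from both sides, so $\Lambda(\bar x)$ is bounded.

To find a multiplier, we first show that $K$ is not the whole space. If it were, some $d\in T$ would satisfy $Bd=0$ and $p_i(d)\le-1$ for $0\le i\le m$. By (4), $B(T)=\mathbb R^q$. Lemma 3.2 then gives points $x_\ell=\bar x+t_\ell w_\ell\in S$ with $h(x_\ell)=0$, $t_\ell\downarrow0$ and $w_\ell\to d$. By (1) and the Lipschitz property,

$$\limsup_{\ell\to\infty}\frac{k_i(x_\ell)}{t_\ell}=\limsup_{\ell\to\infty}\frac{k_i(\bar x+t_\ell d)}{t_\ell}\le p_i(d)\le-1\qquad(0\le i\le m).$$

For large $\ell$, the point $x_\ell$ is thus feasible and $f(x_\ell)/g(x_\ell)<\varphi$. This contradicts local optimality.

Lemma 2.1(a) now gives $(\alpha,y)\ne0$ with $\alpha a_0+\langle y,z\rangle\ge0$ on $K$. Since $(1,0)\in K$, we have $\alpha\ge0$. If $\alpha=0$, then (4) forces $y=0$, which is impossible. So $\alpha>0$, and $y/\alpha\in\Lambda(\bar x)$ by (3).

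**(ii) ⇒ (i).** If (4) fails, Lemma 2.1(a) gives $y'\ne0$ with $\langle y',z\rangle\ge0$ on $D$. Then $\Lambda(\bar x)+y'\subseteq\Lambda(\bar x)$ by (3), which is impossible for a nonempty bounded set. So (4) holds, and in particular $B$ is onto.

Take $e\in\operatorname{int}T$. By (4), some $d\in T$ satisfies $Bd=-Be$ and $p_i(d)\le-p_i(e)-1$ for all $i\in I$. Then $d_0:=d+e$ lies in $\operatorname{int}T$, with $Bd_0=0$ and $p_i(d_0)\le-1$ for all $i\in I$. This is (CQ2).

Lemma 3.2 was used only to show that $\Lambda(\bar x)$ is nonempty, so the last sentence of the theorem is also proved. ∎

For an arbitrary set $S$, condition (CQ2) does not guarantee a multiplier, even when all the functions are smooth.

**Example 3.4.** In $\mathbb R^2$, take no inequality constraints, and let

$$f(x)=e^{x_1},\qquad g(x)=1,\qquad h(x)=x_2,\qquad S=\mathbb R^2\setminus\{(x_1,0):x_1<0\}.$$

The feasible set is $\{(x_1,0):x_1\ge0\}$, so $\bar x=0$ is the global minimizer. Since $S$ is dense, $T=\mathbb R^2$ and $N^C(S,0)=\{0\}$. Thus (CQ2) holds with $d_0=(1,0)$. With $\partial^*f(0)=\{(1,0)\}$ and $\partial_*g(0)=\{(0,0)\}$, a multiplier would have to satisfy

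$$(1,0)+\lambda(0,1)=(0,0).$$

Hence $\Lambda(0)=\emptyset$, although all the hypotheses printed in [1, Theorem 2.4] hold.

**Remark 3.5.** The proof in [1] relies, through its formulas (1) and (2), on the inclusion

$$T\cap\ker B\subseteq T^C\big(S\cap h^{-1}(0),\bar x\big).$$

By the definition of the tangent cone, this inclusion implies the conclusion of Lemma 3.2. The proof of Theorem 3.3 therefore applies unchanged to every set $S$, closed or not, for which the inclusion holds.
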